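# Power-law null tails in two-sample penalized logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The density ratio model leaves the baseline distribution unspecified, so the size of a test of equality of two distributions is a supremum over all baselines. We study this supremum for the penalized Wald test of Fokianos (2008). With two or more covariates, its worst-case null tail is $x^{-\kappa+o(1)}$, whatever the regularization parameter and the exponent of the penalty. The index $\kappa\in[1,2]$ is identified exactly, and it equals 2 precisely when the samples have equal sizes. The unpenalized Wald statistic has exponential tails, so the effect is created by the penalty. The proof rests on a finite sample bound for the empirical likelihood ratio, which needs no assumption on the data and does not grow with the sample size.

## 1. Introduction

Two independent samples follow the density ratio model if their densities satisfy

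$$g_1(x)=\exp\{\alpha+\beta'h(x)\}\,g_2(x), \tag{1}$$

where $h$ is a known function with values in $\mathbb R^d$ and $g_2$ is unknown. The two distributions coincide when $\beta=0$. Empirical likelihood inference for (1) reduces to logistic regression, see Qin and Zhang (1997), and the maximum likelihood estimator fails to exist when the samples are separated. Fokianos (2008) removed this difficulty with the penalty $\lambda\sum_j|\beta_j|^q$, $q>1$. He proposed a Wald test based on a sandwich covariance estimate, derived its chi-square limit for a fixed baseline, and reported accurate levels in simulations with $d=1$. For the ridge penalty, this covariance estimate goes back to Le Cessie and van Houwelingen (1992), and Cule et al. (2011) use it to test genetic associations.

The null hypothesis contains every baseline distribution. What, then, is the size of the test? We show that for $d\ge2$ the test of nominal level $\delta$ has worst-case size $\{\log(1/\delta)\}^{-\kappa+o(1)}$ as $\delta\to0$. A critical value valid for all baselines must grow like $\delta^{-1/\kappa+o(1)}$, rather than like $2\log(1/\delta)$. The exponent $\kappa$ depends only on the ratio of the sample sizes. This failure is opposite to the one described by Hauck and Donner (1977) and Yee (2022), where the Wald statistic is too small under strong alternatives. It also differs from the high-dimensional effects found by Sur et al. (2019), since two covariates suffice.

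To determine $\kappa$ we need the exact exponential rate in a tail bound for the likelihood ratio, uniformly in the data and the sample size. The likelihood ratio for (1) has a chi-square limit for regular baselines, see Keziou and Leoni-Aubin (2008) and Cai et al. (2017). The closest finite sample work is Chardon et al. (2026). They show that the worst-case $(1-\delta)$-quantile of the logistic log-likelihood ratio, over all designs and parameters, has order $d\log(en/d)+\log(1/\delta)$ for $n\ge d\ge3$. They remove the factor $\log(en/d)$ in dimension one, for Gaussian designs, and near the origin for rotationally invariant designs. We show that under the two-sample null hypothesis it can be replaced, for every design, by the logarithm of the imbalance between the samples, and that this is sharp.

Section 2 defines the statistics and Section 3 states the results. Section 4 describes the baselines responsible for the power law. Concluding remarks follow, and the proofs are in the Appendix.

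## 2. Penalized likelihood and test statistics

Let the sample sizes be $n_1,n_2\ge1$, and put $n=n_1+n_2$, $\pi=n_1/n$ and $v=\pi(1-\pi)$. All limits as $n\to\infty$ are taken with $\pi$ fixed. List the pooled values of $h(X)$ in random order as $z_1,\dots,z_n$. Set $y_i=1$ if $z_i$ comes from the first sample and $y_i=0$ otherwise.

Probabilities refer to the null hypothesis, and $G$ denotes the common law of $h(X)$. Suprema over $G$ range over all laws on $\mathbb R^d$, as is appropriate when $h(x)=x$. Given the $z_i$, the vector $y$ is uniform on

$$\mathcal Y=\Big\{y\in\{0,1\}^n:\sum_i y_i=n_1\Big\}.$$

All our upper bounds hold conditionally on the $z_i$. They therefore apply to every $h$, and also to the permutation distribution.

Define

$$\psi(s)=\log(1-\pi+\pi e^s),\qquad p=\psi',\qquad w=\psi''=p(1-p),\qquad \phi(s)=sp(s)-\psi(s).$$

Then $\phi(s)=\int_0^s xw(x)\,dx$ is the Kullback–Leibler divergence of the Bernoulli law with mean $p(s)$ from that with mean $\pi$. Elementary calculation gives

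$$|w'|\le w,\qquad ve^{-|s|}\le w(s)\le\min\{1/4,\ e^{-|s|}/v\},\qquad \phi(s)\ge\tfrac v4\min(s^2,1). \tag{2}$$

Let $\mathcal E\subset\mathbb R^n$ be the space of vectors $\eta$ with coordinates $\eta_i=\alpha+\beta'z_i$. The profile empirical log-likelihood, normalized to vanish at zero, and the log-likelihood ratio are

$$\ell(\eta)=\sum_i\{y_i\eta_i-\psi(\eta_i)\},\qquad \Lambda=\sup_{\eta\in\mathcal E}\ell(\eta).$$

For $\lambda>0$ and $q>1$, the penalized estimator $(\hat\alpha,\hat\beta)$ is the unique maximizer of $\ell-\lambda J(\beta)$, where $J(\beta)=\sum_j|\beta_j|^q$. Write $\hat\eta$ for the fitted predictor, $p_i=p(\hat\eta_i)$ and $w_i=w(\hat\eta_i)$. The score equations are

$$\sum_i(y_i-p_i)=0,\qquad U:=\sum_i(y_i-p_i)z_i=\lambda\nabla J(\hat\beta). \tag{3}$$

They imply

$$\ell(\hat\eta)-\sum_i\phi(\hat\eta_i)=\sum_i\hat\eta_i(y_i-p_i)=\hat\beta'U=q\lambda J(\hat\beta)\ge0, \tag{4}$$

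and hence

$$\frac v4\sum_i\min(\hat\eta_i^2,1)\le\sum_i\phi(\hat\eta_i)\le\ell(\hat\eta)\le\Lambda. \tag{5}$$

Let $\bar z=\sum w_iz_i/\sum w_i$, $H=\sum_i w_i(z_i-\bar z)(z_i-\bar z)'$ and $\hat D=\nabla^2J(\hat\beta)$. Evaluate the covariance estimate of Fokianos (2008, eq. (11)) at the penalized fit. Its rank-one correction affects only the variance of the intercept, and the resulting covariance for $\hat\beta$ is $(H+\lambda\hat D)^{-1}H(H+\lambda\hat D)^{-1}$. Since $\lambda\hat D\hat\beta=(q-1)U$, his statistic (12) becomes

$$\mathcal W_\lambda=\{H\hat\beta+(q-1)U\}'H^{-1}\{H\hat\beta+(q-1)U\}. \tag{6}$$

We take (6) as the definition, with $\mathcal W_\lambda=0$ if $H$ is singular. For $q=2$ it is also the Wald form of the one-step corrected estimator $\hat\beta+H^{-1}U$, with covariance $H^{-1}$.

## 3. Main results

The tail index is

$$\kappa=\kappa(\pi)=\sup\{k\ge1:\ \psi(ks)\le ks\,p(s)\ \text{ for all } s\in\mathbb R\}. \tag{7}$$

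**Lemma 3.1** *The supremum in (7) is attained and $1\le\kappa\le2$. Moreover, $\kappa=2$ if and only if $\pi=1/2$, and $\kappa(\pi)=\kappa(1-\pi)\to1$ as $\pi\to0$.*

**Theorem 3.1** *Fix $d$, $q>1$ and $\pi$.*

*(a) There is a constant $C=C(d,q,\pi)$ such that, for all $n$, all $G$ and all $x\ge3$,*

$$\mathrm P\Big(\sup_{\lambda>0}\mathcal W_\lambda>x\Big)\le C(\log x)^{d+5}\,x^{-\kappa}.$$

*(b) Let $d\ge2$ and $\varepsilon>0$. There is $x_0=x_0(\varepsilon,d,q,\pi)$ such that, for every positive sequence $\lambda_n$ and all $x\ge x_0$,*

$$\liminf_{n\to\infty}\ \sup_G\ \mathrm P(\mathcal W_{\lambda_n}>x)\ge x^{-\kappa-\varepsilon}.$$

Part (a) covers every data-driven choice of $\lambda$. Part (b) includes the sequences $\lambda_n=o(\sqrt n)$ for which the chi-square limit was derived. The upper $\delta$-point of $\chi^2_d$ is asymptotic to $2\log(1/\delta)$, so the following is immediate.

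**Corollary 3.1** *Let $d\ge2$, let $\lambda_n>0$, and let $\delta\to0$. The chi-square test of nominal level $\delta$ based on $\mathcal W_{\lambda_n}$ has size $\{\log(1/\delta)\}^{-\kappa+o(1)}$, where the size is the supremum of the rejection probability over $G$ and $n$. The least critical value giving size at most $\delta$ is $\delta^{-1/\kappa+o(1)}$.*

The next theorem is the main tool for Theorem 3.1(a). It shows that the likelihood ratio behaves quite differently.

**Theorem 3.2** *There is an absolute constant $C\ge1$ with the following properties.*

*(a) For all $n_1,n_2,d$, all $z_1,\dots,z_n$ and all $t\ge0$, with $u=(1+t/d)/v$,*

$$\mathrm E\,e^{\min(\Lambda,t)}\le(Cu)^d\Big(1+\frac{u^2}{\sqrt n}\Big).$$

*In particular,*

$$\mathrm P(\Lambda\ge t)\le2(Cu)^{d+2}e^{-t}. \tag{8}$$

*(b) For $t>0$,*

$$\liminf_{n\to\infty}\sup_G\mathrm P(\Lambda>t)\ge\frac{t^{d-1}e^{-t}}{2^d(d-1)!}.$$

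*(c) For $0<s<1$, the lower and upper limits of $\sup_G\mathrm E\,e^{(1-s)\Lambda}$ as $n\to\infty$ both lie between $(2s)^{-d}$ and $\{C/(vs)\}^d$.*

If $2\Lambda$ were $\chi^2_d$, the expectation in (c) would be $s^{-d/2}$. Thus the worst baseline leaves the exponential rate intact and doubles the order of the singularity at $s=0$.

**Corollary 3.2** *There is an absolute constant $\delta_0>0$ such that, for $d\ge3$ and $\delta\le\delta_0$, the supremum over $G$ and $n$ of the $(1-\delta)$-quantile of $\Lambda$ is within absolute constant factors of*

$$d\log(1/v)+\log(1/\delta).$$

*The upper bound holds for all $d\ge1$.*

**Remark 3.1** The penalized ratio $\max(\ell-\lambda J)$ is at most $\Lambda$, and it increases to $\Lambda$ when the $z_i$ are multiplied by a large constant. Theorem 3.2 and Corollary 3.2 therefore hold for it as well.

The last result shows that the power law needs all three of a penalty, the sandwich covariance and a second covariate.

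**Theorem 3.3** *There is a constant $C=C(q,\pi)$ such that, for every data set and every $\lambda>0$:*

*(a) the unpenalized Wald statistic is at most $C\Lambda$ whenever it exists;*

*(b) the statistic $\widetilde{\mathcal W}_\lambda=\hat\beta'(H+\lambda\hat D)\hat\beta$ is at most $C\Lambda$;*

*(c) if $d=1$ and $\Lambda\le vn/8$, then $\mathcal W_\lambda\le C\Lambda$.*

By (8), the statistics in (a) and (b) have exponential tails, uniformly in $G$ and $n$. The same holds in (c) outside an event whose probability is exponentially small in $n$. In particular, a simulation with one covariate cannot reveal the phenomenon.

## 4. A least favorable example

Let $e_1,\dots,e_d$ be the coordinate vectors. For an integer $N$ and positive numbers $a,b,c$, consider the baseline with

$$\text{mass } N/n \text{ at } ae_1,\qquad \text{mass } 1/n \text{ at each of } ace_1+be_2,\ e_3,\dots,e_d, \tag{9}$$

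and the remaining mass at the origin. Choose $a=a_n$ and $b=b_n$ so that

$$a^q/\lambda_n\to\infty,\qquad b^q/\lambda_n\to0. \tag{10}$$

The penalty then leaves the first coefficient free and suppresses the effect of the second.

The mechanism can be described informally as follows. A chance imbalance at $ae_1$ produces a slope. The fit extrapolates this slope to the single observation at $ace_1+be_2$, which may belong to the other sample. An unpenalized fit would use the second coordinate to accommodate that observation, but the penalized fit cannot. The observation is therefore misclassified by some margin $M$. It is alone in its direction, so it contributes its whole squared Pearson residual, of order $e^M$, to $U'H^{-1}U$.

For equal sample sizes, an imbalance of $Z$ standard deviations yields a margin of about $Z^2/4$ at the worst value of $c$. The statistic is then about $e^{Z^2/4}$ with probability about $e^{-Z^2/2}$, which suggests the index 2. The Appendix makes this rigorous for every $\pi$, and shows that no other configuration gives a smaller index.

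**Remark 4.1** The example does not rely on covariates of unequal scales. Take $d=q=2$ and $\lambda_n=o(n)$. Then (10) allows $a$ to be of order $\sqrt n$. A rotation by $45^\circ$ leaves $\mathcal W_\lambda$ unchanged. For a suitable $a$, it produces two covariates whose variances and correlation all tend to one. Near collinearity of this kind is a standard reason for using a ridge penalty.

## 5. Conclusions

Penalization guarantees that the estimator exists, but with two or more covariates it gives the sandwich Wald statistic a polynomial worst-case null tail. The least favorable baselines vary with $n$, so there is no conflict with the limit theorem for a fixed baseline. The effect concerns small significance levels and data with observations of high leverage. The likelihood ratio and $\widetilde{\mathcal W}_\lambda$ retain exponential tails. Our constants are not intended for numerical use, and exact levels can be obtained by permutation.

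Two finer questions remain. The logarithmic factor in Theorem 3.1 is not determined. Also, as $n\to\infty$, Theorem 3.2 places the worst-case value of $e^t\,\mathrm P(\Lambda>t)$ only between the orders $t^{d-1}$ and $t^d$.

## Appendix

Throughout, $d_1=d+1$ and $\mathbf 1$ is the vector of ones. Interchanging the samples replaces $\pi$ by $1-\pi$ and $\eta$ by $-\eta$. It leaves $\Lambda$, $\mathcal W_\lambda$ and $\kappa$ unchanged.

### Proof of Lemma 3.1

The inequality in (7) holds for $k=1$ because $\phi\ge0$. Since $\psi(ks)/k$ is continuous and nondecreasing in $k$, the admissible values form a closed interval. Expanding at $s=0$ gives $k^2v/2\le kv$, so $\kappa\le2$.

If $\pi=1/2$, then $p$ is concave on $[0,\infty)$ and convex on $(-\infty,0]$. Jensen's inequality gives $\psi(2s)=\int_0^{2s}p\le2sp(s)$ for all $s$. If $\pi\neq1/2$, then

$$\psi(2s)-2sp(s)=v(1-2\pi)s^3/3+O(s^4)$$

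takes positive values, so $\kappa<2$.

Finally, $\psi(\kappa s)\ge\kappa s+\log\pi$, so $\kappa s\{1-p(s)\}\le\log(1/\pi)$. Take $s=(1-\epsilon)\log(1/\pi)$, for which $p(s)\to0$ as $\pi\to0$, and then let $\epsilon\to0$. ∎

### Proof of Theorem 3.1

Here $C$ denotes constants that may depend on $d,q,\pi$. We use (8), whose proof below is independent of this one.

**Part (a).** Fix the $z_i$, and assume that they do not lie in a hyperplane, since otherwise $\mathcal W_\lambda=0$. Put $\bar\eta=\sum w_i\hat\eta_i/\sum w_i$. By (2) and (5),

$$\hat\beta'H\hat\beta=\sum_iw_i(\hat\eta_i-\bar\eta)^2\le\sum_iw_i\hat\eta_i^2\le C\Lambda. \tag{11}$$

By (3),

$$U'H^{-1}U=\max\Big\{\Big(\sum_i(y_i-p_i)f_i\Big)^2:\ f\in\mathcal E,\ \sum_iw_if_i^2\le1\Big\}. \tag{12}$$

Let $M_i=(1-2y_i)\hat\eta_i$ be the margin by which observation $i$ is misclassified. Directly from the definition of $p$,

$$(y_i-p_i)^2/w_i\le e^{M_i}/v,\qquad 1-|y_i-p_i|\le e^{-M_i}/v. \tag{13}$$

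*Step 1: the tail of one margin.* We claim that, for every $i$ and $m\ge0$,

$$\mathrm P\Big(\sup_\lambda M_i>m\Big)\le C(1+m)^{d+2}e^{-\kappa m}. \tag{14}$$

Suppose that $M_i>m$ for some $\lambda$. By (4) and (13),

$$\sum_{j\ne i}\hat\eta_j(y_j-p_j)\ge-\hat\eta_i(y_i-p_i)=M_i|y_i-p_i|\ge m-1/v.$$

The definition of $\kappa$ now gives

$$\sum_{j\ne i}\{\kappa\hat\eta_jy_j-\psi(\kappa\hat\eta_j)\}\ge\kappa\sum_{j\ne i}\hat\eta_j(y_j-p_j)\ge\kappa(m-1/v). \tag{15}$$

Let $\Lambda^{(i)}$ be the log-likelihood ratio computed without observation $i$, with proportion $\pi'=(n_1-y_i)/(n-1)$. Set $\Lambda^{(i)}=0$ if $\pi'\in\{0,1\}$. The left side of (15) is at most $\Lambda^{(i)}+(n-1)\mathrm{KL}(\pi'\|\pi)$, and

$$(n-1)\mathrm{KL}(\pi'\|\pi)\le(n-1)(\pi'-\pi)^2/v\le1/v.$$

Given $y_i$, the other labels are uniform subject to their sum. Also $\pi'(1-\pi')\ge v/2$ unless $\pi'\in\{0,1\}$. Applying (8) to $\Lambda^{(i)}$ proves (14).

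*Step 2: only a few fixed observations matter.* We may assume that $x$ is large. Put $t=3\log x$ and $k=\lfloor4t/v\rfloor$. Among the vectors $(1,z_i)$, choose a basis of their span having maximal volume, and remove it. Repeat until $k+1$ such layers have been removed or no vectors remain. A similar peeling is used for robust coresets by Agarwal et al. (2008).

Let $S$ be the set of removed indices. It does not depend on $y$, and $|S|\le d_1(k+1)$. By Cramer's rule, any remaining vector is a combination of the vectors of any one layer $B$, with coefficients in $[-1,1]$. Hence

$$f_i^2\le d_1\sum_{j\in B}f_j^2\qquad(f\in\mathcal E,\ i\notin S).$$

Suppose that $\Lambda\le t$. By (5), the set $A=\{i:|\hat\eta_i|>1\}$ has at most $k$ elements. Thus either $S$ contains every index or some layer avoids $A$. For $f$ as in (12), it follows that

$$\sum_{i\notin S}f_i^2\le(1+kd_1)\sum_{i\notin A}f_i^2\le(1+kd_1)\,e/v\le Ct.$$

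Let $Q$ be the squared length of the orthogonal projection of $(y_i-\pi)_{i\notin S}$ onto $\{(f_i)_{i\notin S}:f\in\mathcal E\}$. Write

$$\sum_i(y_i-p_i)f_i=\sum_{i\in S}(y_i-p_i)f_i+\sum_{i\notin S}(y_i-\pi)f_i+\sum_{i\notin S}(\pi-p_i)f_i.$$

Apply the Cauchy–Schwarz inequality to each sum. For the first use (13). For the third use Pinsker's inequality and (5), which give $\sum(p_i-\pi)^2\le t/2$. Together with (6) and (11), this shows that on $\{\Lambda\le t\}$,

$$\sup_\lambda\mathcal W_\lambda\le Ct\Big(t+Q+\max_{i\in S}\sup_\lambda e^{M_i}\Big). \tag{16}$$

*Step 3: conclusion.* The variable $Q$ is a sum of at most $d_1$ squares of variables

$$a'(y-\pi\mathbf 1)=\sum_iy_i(a_i-\bar a),$$

where $a$ is a nonrandom unit vector with average $\bar a$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Since $e^s\le1+s+s^2$ on $[-1,1]$,

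$$\mathrm E\,e^{\pm a'(y-\pi\mathbf 1)}\le(1+1/n)^{n_1}\le e.$$

Hence $\mathrm P(Q>r)\le2ed_1\exp(-\sqrt{r/d_1})$.

By (16), the event $\sup_\lambda\mathcal W_\lambda>x$ implies that $\Lambda>t$, or that $Q>x/(Ct)$, or that $\sup_\lambda M_i>\log\{x/(Ct)\}$ for some $i\in S$. The first two events have probability $O(x^{-2})$. By (14), the third has probability at most

$$Ct\cdot t^{d+2}\,(t/x)^\kappa\le Ct^{d+5}x^{-\kappa}.$$

This proves (a).

**Part (b).** Put $\kappa'=\kappa+\varepsilon$. By (7), there is $s\ne0$ with $\psi(\kappa's)>\kappa'sp(s)$. Interchanging the samples if necessary, assume $s>0$. Put

$$\mu=p(\kappa's),\qquad g=s\{\mu-p(s)\}>0,\qquad I=\mathrm{KL}(\mu\|\pi).$$

Then

$$I=\kappa's\mu-\psi(\kappa's)<\kappa'g. \tag{17}$$

For a large integer $N$, let $N_1=\lceil N\mu\rceil$ and $c=N_1-Np(s)$, so that $cs\ge Ng$. Take the baseline (9), subject to (10).

Let $E_n$ be the following event. The point $ae_1$ occurs $N_1$ times in the first sample and $N-N_1$ times in the second. Every other nonzero atom occurs exactly once, in the second sample. The Poisson limit theorem and Stirling's formula give

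$$\lim_n\mathrm P(E_n)=\frac{e^{-N}N^N}{N!}\binom N{N_1}\pi^{N_1}(1-\pi)^{N-N_1}\Big(\frac{1-\pi}e\Big)^{d-1}=e^{-NI+O(\log N)}. \tag{18}$$

On $E_n$ the data are determined up to order, and $H$ is nonsingular for large $n$. Fix $N$ and let $n\to\infty$. Give the observation at $ace_1+be_2$ the index $0$, and put $\gamma=a\hat\beta_1$.

All but $N+d-1$ observations lie at the origin, so the first equation in (3) gives $\hat\alpha\to0$. The equation for $\hat\beta_2$ gives

$$|b\hat\beta_2|^{q-1}\le b^q/(q\lambda_n)\to0.$$

The equation for $\hat\beta_1$ reads

$$Np(\hat\alpha+\gamma)+q\lambda_na^{-q}\,\mathrm{sign}(\gamma)|\gamma|^{q-1}=N_1-cp_0>Np(s).$$

The left side increases with $\gamma$, and $\lambda_na^{-q}\to0$. Hence $\liminf\gamma\ge s$, and for large $n$,

$$\hat\eta_0=\hat\alpha+c\gamma+b\hat\beta_2\ge Ng-1.$$

The indicator of observation $0$ belongs to $\mathcal E$, being the second covariate divided by $b$. Thus (12) gives

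$$U'H^{-1}U\ge\frac{p_0^2}{w_0}=\frac{\pi}{1-\pi}\,e^{\hat\eta_0}.$$

On the other hand,

$$\hat\beta'H\hat\beta\le\sum_iw_i(\hat\eta_i-\hat\alpha)^2\le CN,$$

because at most $N+d-1$ terms are nonzero and each is bounded by (2). The triangle inequality in (6) yields

$$\mathcal W_{\lambda_n}^{1/2}\ge C^{-1}e^{Ng/2}-C\sqrt N.$$

For large $x$, the right side exceeds $\sqrt x$ for some $N=g^{-1}\log x+O(1)$. By (17) and (18), $\lim_n\mathrm P(E_n)\ge x^{-\kappa'}$ once $x$ is large enough.

Finally, $\mathcal W_\lambda$ is continuous in the data wherever $H$ is nonsingular. The atoms in (9) can therefore be replaced by sufficiently concentrated densities. ∎

### Proof of Theorem 3.2

Here $C$ denotes absolute constants. The proof of (a) bounds a localized version of the sum of Shtarkov (1987). Chardon et al. (2026) bound the full logistic sum by counting the cells of an arrangement of $n$ hyperplanes. We reduce the number of hyperplanes to one that does not depend on $n$.

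The reduction uses the following lemma. Its exchange argument is that of Gärtner and Welzl (2001), applied to leverage scores by Cohen et al. (2015). Conditioning on a random sample missing a small set is the device of Clarkson and Shor (1989).

For a positive definite quadratic form $\Gamma$ on $\mathcal E$, define

$$\sigma_i^2=\max\{f_i^2:f\in\mathcal E,\ \Gamma(f)\le1\},\qquad T(\Gamma)=\sum_i\min(\sigma_i^2,1).$$

**Lemma A.1** *Let $\tau\ge2d_1$, and let $\mathcal F\subset\mathcal E$ be a finite set of vectors satisfying $\sum_i\min(\eta_i^2,1)\le\tau$. There is a random positive definite form $\Gamma$ such that, for every $\eta\in\mathcal F$,*

$$\mathrm P\{\Gamma(\eta)\le8d_1,\ T(\Gamma)\le12\tau\}\ge\tfrac12\,4^{-d_1}.$$

*Proof.* Let $R$ contain each index independently with probability $\theta=d_1/\tau\le1/2$. Put

$$\Gamma_R(f)=\sum_{i\in R}f_i^2+\epsilon\|f\|^2,$$

where $\epsilon>0$ satisfies $\epsilon\|\eta\|^2\le d_1$ on $\mathcal F$.

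Fix $\eta\in\mathcal F$ and let $A=\{i:|\eta_i|>1\}$. Then $|A|\le\tau$, so $R\cap A=\emptyset$ with probability at least $(1-\theta)^\tau\ge4^{-d_1}$. Condition on this event. Then $\mathrm E\,\Gamma_R(\eta)\le\theta\tau+d_1=2d_1$.

For $i\notin R$, the Sherman–Morrison formula gives $\sigma_i^2(R\cup\{i\})=\sigma_i^2(R)/\{1+\sigma_i^2(R)\}$. Thus $\min\{\sigma_i^2(R),1\}\le2\sigma_i^2(R\cup\{i\})$ for every $i$. Moreover,

$$\theta\sum_{i\notin A}\mathrm E\,\sigma_i^2(R\cup\{i\})=\mathrm E\sum_{i\in R}\sigma_i^2(R)\le d_1,$$

since the last sum is the trace of the form $\sum_{i\in R}f_i^2$ relative to $\Gamma_R$. Hence $\mathrm E\,T(\Gamma_R)\le\tau+2d_1/\theta=3\tau$. By Markov's inequality, each of the two required bounds fails with conditional probability at most $1/4$. ∎

We also use three standard facts.

1. At most $M$ half-spaces in a space of dimension at most $r\le M$ produce at most $(eM/r)^r$ membership patterns.
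2. A sum of independent Bernoulli variables with total variance $V$ has point masses at most $C/\sqrt V$.
3. $\binom n{n_1}\pi^{n_1}(1-\pi)^{n_2}\ge(8nv)^{-1/2}$.

**Part (a).** *Step 1: localization.* Put $\tau=2d_1+4t/v$, so that $\tau/d_1\le4u$. For each $y\in\mathcal Y$ we choose $\eta(y)\in\mathcal E$ with

$$\sum_ip(\eta_i)=n_1,\qquad\sum_i\min(\eta_i^2,1)\le\tau,\qquad\ell(\eta)\ge\min(\Lambda,t)-1. \tag{19}$$

If $\min(\Lambda,t)\le1$, take $\eta=0$. Otherwise consider the ridge estimator. Its value $\ell(\hat\eta)$ is continuous in $\lambda$, and tends to $\Lambda$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$. Choose $\lambda$ with $\ell(\hat\eta)=\min(\Lambda,t)-1/2$, and use (3) and (5).

Let $P_\eta$ be the law of independent labels with means $p(\eta_i)$. Since $e^{\ell(\eta)}=P_\eta(y)/P_0(y)$, fact 3 gives

$$\mathrm E\,e^{\min(\Lambda,t)}\le e\sqrt{8nv}\sum_{y\in\mathcal Y}P_{\eta(y)}(y). \tag{20}$$

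If the $\xi_i$ are independent with distribution function $p$, the indicators $1\{\xi_i<\eta_i\}$ have law $P_\eta$. The sum in (20) is therefore at most the expected number of patterns of these $n$ indicators as $\eta$ ranges over $\mathcal E$.

If $n<40\tau$, fact 1 bounds (20) by $\sqrt n\,(Cu)^{d+1}$. As $n\le320du$, this is at most $(Cu)^du^2/\sqrt n$, and we are done. Assume from now on that $n\ge40\tau$.

Apply Lemma A.1 to the vectors $\eta(y)$. At the cost of a factor $2\cdot4^{d_1}$, it suffices to fix a form $\Gamma$ with $T(\Gamma)\le12\tau$ and to restrict the sum in (20) to those $y$ with $\Gamma(\eta(y))\le8d_1$.

*Step 2: coordinates.* Let $S=\{i:\sigma_i>1\}$, let $L$ be its complement, and write $\|f\|_L^2=\sum_{i\in L}f_i^2$. Then

$$|S|\le12\tau,\qquad\sum_{i\in L}\sigma_i^2\le12\tau,\qquad|L|\ge n/2.$$

Take a $\Gamma$-orthonormal basis of the $\Gamma$-orthogonal complement of $\mathbf 1$ in $\mathcal E$. Subtract from each basis vector its average over $L$, obtaining $g_1,\dots,g_r$ with $r\le d$. By the spectral theorem, the basis can be chosen so that the $g_j$ are orthogonal for $\|\cdot\|_L$. Centering reduces this seminorm, so

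$$\sum_j\|g_j\|_L^2\le\sum_{i\in L}\sigma_i^2\le12\tau. \tag{21}$$

Each retained $\eta=\eta(y)$ can be written as

$$\eta=c\mathbf 1+\sum_jb_jg_j,\qquad\sum_jb_j^2\le8d_1,$$

where $c$ is the average of $\eta$ over $L$. Also $\|\eta\|_L^2\le\Gamma(\eta)\sum_{i\in L}\sigma_i^2\le96d_1\tau$.

By (2), $|p(s)-\pi-vs|\le s^2/8$. The first condition in (19) therefore gives $v|L||c|\le|S|+12d_1\tau$, and so

$$|c|\le\frac{36d_1\tau}{vn}.$$

Round $c$ to the nearest multiple $\tilde c$ of $n^{-1/2}$, and call the resulting vector $\tilde\eta(y)$. The derivative of $\ell$ in the direction $\mathbf 1$ vanishes at $\eta$, and $w\le1/4$. Hence rounding reduces $\ell$ by at most $1/32$. There are at most $Cd^2(1+u^2/\sqrt n)$ possible values of $\tilde c$.

The vector $b$ lies in a half-open unit lattice cube whose lower corner has $\ell^1$-norm at most $\sqrt{8d_1r}+r\le4d_1$. There are at most $64^{d_1}$ such cubes. Fix $\tilde c$ and one cube. It remains to show that the corresponding $y$ satisfy

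$$\sum_yP_{\tilde\eta(y)}(y)\le\frac{(Cu)^d}{\sqrt{nv}}. \tag{22}$$

*Step 3: the labels in $L$.* Divide the cube into half-open subcubes of side $1/m$, where $m=\lceil\sqrt{\tau/d_1}\rceil$. This uses $r(m-1)\le\tau$ hyperplanes. Suppose that $\tilde\eta=\tilde\eta(y)$ lies in a given subcube, and let $\zeta\in\mathcal E$ correspond to a vertex of that subcube. By (21) and orthogonality,

$$\|\zeta-\tilde\eta\|_L^2\le12\tau/m^2\le12d_1. \tag{23}$$

Expand $\log P_\zeta(y_L)$ about $\tilde\eta$, where $y_L=(y_i)_{i\in L}$. The linear term is nonnegative at some vertex, and the remainder is at least $-\|\zeta-\tilde\eta\|_L^2/8$. Thus

$$P_{\tilde\eta}(y_L)\le e^{3d_1/2}\sum_{\text{vertices }\zeta}P_\zeta(y_L).$$

By (19) and (23), each vertex has $|\zeta_i|\le3$ for all but $\tau+12d_1\le7\tau$ indices in $L$. At least $n-19\tau\ge n/2$ indices therefore have $w(\zeta_i)\ge ve^{-3}$. By fact 2, any prescribed value of $\sum_{i\in L}y_i$ has $P_\zeta$-probability at most $C/\sqrt{nv}$.

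Fixing $y_S$ prescribes this sum, because $y\in\mathcal Y$. Consequently, for a fixed $y_S$ and a fixed subcube,

$$\sum_yP_{\tilde\eta(y)}(y_L)\le\frac{C^d}{\sqrt{nv}}. \tag{24}$$

*Step 4: the labels in $S$.* The left side of (22) equals

$$\mathrm E_\xi\sum_y1\big[y_i=1\{\xi_i<\tilde\eta_i(y)\}\text{ for all }i\in S\big]\,P_{\tilde\eta(y)}(y_L).$$

Fix $\xi$. For each contributing $y$, the pair formed by $y_S$ and the subcube is determined by the position of $b$ relative to at most $|S|+\tau\le13\tau$ half-spaces of $\mathbb R^r$. By fact 1 there are at most $(13e\tau/d)^d\le(Cu)^d$ such pairs. Now (24) proves (22), and hence the first assertion of (a). Markov's inequality gives (8).

**Parts (b) and (c).** For the upper bound in (c), note that

$$e^{(1-s)\Lambda}\le s\int_0^\infty e^{\min(\Lambda,t)}e^{-st}\,dt.$$

Take expectations and apply (a). The term containing $n^{-1/2}$ vanishes in the limit. After the substitution $x=st$, use

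$$\{1+x/(sd)\}^d\le(2/s)^de^{x/2}.$$

For the lower bounds, assume $\pi\le1/2$ and put $\omega=-\log(1-\pi)\le2\pi$. We compare $\Lambda$ with an exceedance count of the kind used by Rosenbaum (1954).

Let $G$ be the law of $(e^{\sigma V_1},\dots,e^{\sigma V_d})$, where the $V_j$ are independent and uniform on $(0,1)$. Let $m_j$ be the largest value of $V_j$ in the first sample. Let $N$ count the observations of the second sample with $V_j>m_j$ for some $j$. Take $\alpha=0$ and $\beta_j=-e^{-\sigma m_j'}$, where $m_j'$ exceeds $m_j$ but is smaller than all larger observed values of $V_j$.

As $\sigma\to\infty$, the predictor tends to $-\infty$ at these $N$ observations and to $0$ at all others. Hence $\liminf_\sigma\Lambda\ge\omega N$.

Given the first sample, $N$ is binomial with parameters $n_2$ and $1-\prod_jm_j$. The variables $n_1(1-m_j)$ converge in law to independent standard exponentials. Thus $N$ converges in law to $N_\infty$, where

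$$\mathrm P(N_\infty=k)=\binom{k+d-1}{d-1}\pi^d(1-\pi)^k.$$

With $k=\lfloor t/\omega\rfloor+1$,

$$\mathrm P(\omega N_\infty>t)\ge\frac{(k\pi)^{d-1}(1-\pi)^k}{(d-1)!}\ge\frac{t^{d-1}e^{-t}}{2^d(d-1)!}.$$

Also,

$$\mathrm E\,e^{(1-s)\omega N_\infty}=\Big(\frac{\pi}{1-e^{-s\omega}}\Big)^d\ge(2s)^{-d}.$$

Fatou's lemma, applied first in $\sigma$ and then in $n$, completes the proof. ∎

### Proof of Corollary 3.2

Since $(1+t/d)^{d+2}\le6^{3d}e^{t/2}$, inequality (8) gives

$$\mathrm P(\Lambda\ge t)\le(C/v)^{3d}e^{-t/2}.$$

This proves the upper bound. Theorem 3.2(b), applied to one coordinate, gives a lower bound of order $\log(1/\delta)$.

For the other term we place the Vandermonde construction of Chardon et al. (2026) on a rare subpopulation. Assume $\pi\le1/2$ and put $j=\lfloor(d-1)/2\rfloor\ge d/4$. Let $G$ give mass $j/n_1$ to the law of $(1,V,\dots,V^{d-1})$, with $V$ uniform on $(0,1)$, and the remaining mass to the origin.

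The number $N$ of first-sample observations on the curve is asymptotically Poisson with mean $j$. Hence $\lim_n\mathrm P(j/2\le N\le j)$ is bounded below by a positive absolute constant. On this event, let $V_1,\dots,V_N$ be their parameters. For small $\epsilon>0$, the polynomial

$$\epsilon-\prod_{l\le N}(V-V_l)^2$$

is positive at these points and negative at all second-sample points on the curve. Its degree is at most $d-1$. Take $\alpha=0$, and let $\beta$ be a large multiple of its coefficient vector. In the limit this gives

$$\Lambda\ge N\log(1/\pi)\ge(d/16)\log(1/v).\qquad∎$$

### Proof of Theorem 3.3

The constant in (11) depends only on $\pi$, and (11) also holds at the unpenalized estimator. This proves (a). For (b), use (4), (5) and (11) in the identity

$$\widetilde{\mathcal W}_\lambda=\hat\beta'H\hat\beta+(q-1)\hat\beta'U.$$

For (c), it suffices to show that $U^2/H\le C\Lambda$. We may assume $\hat\beta\ne0$, since otherwise $U=0$. By (5), at least $n/2$ indices have $|\hat\eta_i|\le1$. Thus $\sum w_i\ge nv/(2e)$, and (2) gives $|\bar\eta|\le C$.

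Put $f=\hat\eta-\bar\eta\mathbf 1$. For $s\ge0$ we have $|\hat\eta_i+sf_i|\ge|\hat\eta_i|-2|\bar\eta|$, so $w(\hat\eta_i+sf_i)\le Cw_i$ by (2). Moreover,

$$\sum_i(y_i-p_i)f_i=\hat\beta U\ge0,\qquad\sum_iw_if_i^2=\hat\beta^2H.$$

Since $\ell(\hat\eta)\ge0$, Taylor's formula gives

$$\Lambda\ge\ell(\hat\eta+sf)\ge s\hat\beta U-Cs^2\hat\beta^2H\qquad(s\ge0).$$

Maximizing over $s$ yields $U^2/H\le C\Lambda$. ∎

## References

Agarwal, P. K., Har-Peled, S. and Yu, H. (2008). Robust shape fitting via peeling and grating coresets. *Discrete Comput. Geom.* **39**, 38–58.

Cai, S., Chen, J. and Zidek, J. V. (2017). Hypothesis testing in the presence of multiple samples under density ratio models. *Statist. Sinica* **27**, 761–783.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4**, 387–421.

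Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *Proc. Innovations in Theoretical Computer Science*, 181–190.

Cule, E., Vineis, P. and De Iorio, M. (2011). Significance testing in ridge regression for genetic data. *BMC Bioinformatics* **12**, 372.

Fokianos, K. (2008). Comparing two samples by penalized logistic regression. *Electron. J. Stat.* **2**, 564–580.

Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* **25**, 569–590.

Hauck, W. W. and Donner, A. (1977). Wald's test as applied to hypotheses in logit analysis. *J. Amer. Statist. Assoc.* **72**, 851–853.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Keziou, A. and Leoni-Aubin, S. (2008). On empirical likelihood for semiparametric two-sample density ratio models. *J. Statist. Plann. Inference* **138**, 915–928.

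Le Cessie, S. and van Houwelingen, J. C. (1992). Ridge estimators in logistic regression. *Appl. Statist.* **41**, 191–201.

Qin, J. and Zhang, B. (1997). A goodness-of-fit test for logistic regression models based on case-control data. *Biometrika* **84**, 609–618.

Rosenbaum, S. (1954). Tables for a nonparametric test of location. *Ann. Math. Statist.* **25**, 146–150.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* **23**, 175–186.

Sur, P., Chen, Y. and Candès, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields* **175**, 487–558.

Yee, T. W. (2022). On the Hauck–Donner effect in Wald tests: detection, tipping points, and parameter space characterization. *J. Amer. Statist. Assoc.* **117**, 1763–1774.
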